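\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,parskip}
\usepackage[algo2e,linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{thm-restate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ceps}{\mathcal{C}_\epsilon}
\newcommand{\Geps}{\mathcal{G}_\epsilon}
\newcommand{\Atot}{\mathcal{A}_{\mathrm{tot}}}
\newcommand{\otilde}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
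\newcommand{\bff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\rng}{\operatorname{rng}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Sum}{\mathsf{S}}
\newcommand{\Query}{\textnormal{\texttt{Query}}}
\newcommand{\Allocate}{\textnormal{\texttt{Allocate}}}
\newcommand{\Extract}{\textnormal{\texttt{ExtractPolicy}}}
\newcommand{\Main}{\textnormal{\texttt{SelfAllocatingVRVI}}}
\newcommand{\Fail}{\textnormal{\textsc{fail}}}

\title{Self-Allocating Variance Reduced Value Iteration}
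\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a model-free algorithm for discounted Markov decision processes that decides for itself where to query a generative model. With $\Atot$ state-action pairs and horizon $H=(1-\gamma)^{-1}$, it computes an $\epsilon$-optimal policy and $\epsilon$-optimal values using $\otilde(\Ceps+\Atot H)$ samples and time and $\otilde(\Atot)$ space. Here $\Ceps$ is the size of the best allocation of samples to pairs, chosen with full knowledge of the instance, for which Bernstein error bounds add up to at most $\epsilon$. The algorithm is given no such knowledge. Since $\Ceps\le5\Atot H^3\epsilon^{-2}$, this improves the $\otilde(\Atot[H^3\epsilon^{-2}+H^2])$ bound of truncated variance reduced value iteration \cite{JKSW24} and contains the recent minimax-optimal model-free bound of \cite{CLZ26}. It can be polynomially smaller than both. For example, if optimal actions are unique and the others have constant gaps, the $\epsilon^{-2}$ term scales with the number of states $|\cS|$ in place of $\Atot$. We also obtain the gap- and variance-dependent guarantee of the model-based method of \cite{ZKB19}, with its additive term reduced from $|\cS|\Atot H^2$ to $\Atot H$, and now as a bound on running time.
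\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Markov decision processes are the usual language for sequential decisions with random outcomes. The cost of solving one from simulated transitions, measured in samples, time and memory, is a basic benchmark in the theory of reinforcement learning.

A \emph{discounted Markov decision process (DMDP)} has a finite set $\cS$ of states, a set $\cA$ of $\Atot$ state-action pairs, and a discount factor $\gamma\in(0,1)$. We write $H:=(1-\gamma)^{-1}$. Each pair $i\in\cA$ is available at one state $s(i)$, pays a known reward $r_i\in[0,1]$, and leads to a next state with distribution $\bp_i$. The set $\cA_s$ of pairs available at $s$ is nonempty. A policy $\pi$ picks a pair $\pi(s)\in\cA_s$ for every $s$. Its expected discounted reward from $s$ is $\bv^\pi(s)$, and an optimal policy $\pi^\star$ attains the entrywise maximum $\bv^\star$ of these vectors. For $0<\epsilon<H$, a policy is \emph{$\epsilon$-optimal} if $\bv^\pi\ge\bv^\star-\epsilon\one$, and values $\bv$ are \emph{$\epsilon$-optimal} if $\|\bv-\bv^\star\|_\infty\le\epsilon$. We work in the \emph{sample setting}: the $\bp_i$ are unknown, and a \emph{generative model} returns an independent draw from any requested $\bp_i$ in $\otilde(1)$ time. The notation $\otilde(\cdot)$ omits factors polylogarithmic in $\Atot$, $H$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

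The worst case of this problem is now understood. It requires $\Omega(\Atot H^3\epsilon^{-2})$ samples \cite{AMK13,FYY19}. \emph{Model-based} methods, which store an empirical DMDP, match this up to logarithms \cite{AKY20,LWCGC20,ZC26}. Progress on \emph{model-free} methods, meaning those that use $\otilde(\Atot)$ space, came from variance reduction \cite{SWWY18,SWWYY18}. Jin, Karmarkar, Sidford and Wang \cite[Theorem 1.1]{JKSW24} reached $\otilde(\Atot[H^3\epsilon^{-2}+H^2])$ samples and time, and Chen, Lu and Zhang \cite{CLZ26} recently removed the $H^2$ term from the sample complexity.

All of these methods sample every pair equally often. This is wasteful for a pair that is clearly suboptimal, has a predictable outcome, or is seldom visited by good policies. Zanette, Kochenderfer and Brunskill \cite{ZKB19} showed that uneven sampling can exploit such structure. Their method stores an empirical model, solves a minimax program over its policies to allocate samples, and pays an additive $\otilde(|\cS|\Atot H^2)$ samples. That is $H^2$ times the number of entries of the transition matrix, so the guarantee is never sublinear in the size of the model.

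This leaves two questions. \emph{Can an algorithm compete with the best allocation of samples without building a model? Can it do so in time proportional to that allocation, with an overhead that never exceeds the minimax bound?}

\subsection{Our results}

We answer both questions positively. For a pair $i$, define its \emph{gap} and \emph{variance}, and define the \emph{range} of the DMDP, by
\[
\Delta_i:=\bv^\star(s(i))-r_i-\gamma\bp_i^\top\bv^\star,\qquad
\sigma_i:=\Var_{s\sim\bp_i}[\bv^\star(s)],\qquad
R:=\max_s\bv^\star(s)-\min_s\bv^\star(s)\le H .
\]
Call $\bb\in\R^{\cA}_{>0}$ an \emph{$\epsilon$-tolerance} if replacing the rewards $\br$ by $\br+\bb$ raises the optimal value of every state by at most $\epsilon$. Bernstein's inequality asks for about $\sigma_i/b_i^2+R/b_i$ samples to estimate $\bp_i^\top\bv^\star$ within $b_i$. The \emph{allocation complexity} is the total for the best tolerance:
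\[
\Ceps:=\inf\Big\{\sum_{i\in\cA}\Big(\frac{\sigma_i}{b_i^2}+\frac{R}{b_i}\Big)\;:\;\bb\text{ is an $\epsilon$-tolerance}\Big\}.
\]
Both the objective and the constraint depend on the unknown transitions. Our main result attains this quantity nonetheless.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
In the sample setting, there is an algorithm that is given only $\cS,\cA,\br,\gamma,\epsilon,\delta$ and satisfies the following with probability at least $1-\delta$. It uses $\otilde(\Ceps+\Atot H)$ samples and time and $\otilde(\Atot)$ space, and it returns an $\epsilon$-optimal policy and $\epsilon$-optimal values.
\end{restatable}

Every tolerance gives an explicit runtime bound for this one algorithm. The next theorem records a choice that suffices for the comparison with earlier work in Table~\ref{tab:compare}.

\begin{restatable}{theorem}{explicitthm}\label{thm:explicit}
Let $\bar\Delta_i:=\Delta_i+\epsilon/H$. Every DMDP satisfies
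\[
\Ceps\le\sum_{i\in\cA}\Big(\min\Big\{\frac{3RH^2}{\epsilon^2},\frac{4\sigma_i}{\bar\Delta_i^2}\Big\}+\frac{2R}{\bar\Delta_i}\Big)\le\frac{5\Atot RH^2}{\epsilon^2}\le\frac{5\Atot H^3}{\epsilon^2}.
\]
\end{restatable}

\begin{table}[ht]
\centering
\caption{Samples for an $\epsilon$-optimal policy, without logarithms. We write $\Geps:=\sum_i\min\{H^3\epsilon^{-2},\ \sigma_i\bar\Delta_i^{-2}+H\bar\Delta_i^{-1}\}$. Theorem~\ref{thm:explicit} gives $\Ceps\le5\Geps\le5\Atot H^3\epsilon^{-2}$.}
\label{tab:compare}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm}&\textbf{Samples}&\textbf{Model-free}&\textbf{Uneven sampling}\\
\midrule
Variance reduced QVI \cite{SWWYY18}&$\Atot(H^3\epsilon^{-2}+H^3)$&Yes&No\\
Empirical DMDP \cite{LWCGC20,ZC26}&$\Atot H^3\epsilon^{-2}$&No&No\\
Truncated VRVI \cite{JKSW24}&$\Atot(H^3\epsilon^{-2}+H^2)$&Yes&No\\
Dyadic value iteration \cite{CLZ26}&$\Atot H^3\epsilon^{-2}$&Yes&No\\
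BESPOKE \cite{ZKB19}&$\Geps+|\cS|\Atot H^2$&No&Yes\\
\midrule
Algorithm~\ref{alg:main} (\textbf{this paper})&$\Ceps+\Atot H$&Yes&Yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with worst-case bounds.}
Since $\epsilon<H$, the additive term $\Atot H$ is below $\Atot H^3\epsilon^{-2}$. Theorem~\ref{thm:main} is therefore minimax optimal up to logarithms at every accuracy. That worst-case sample bound is due to \cite{CLZ26}; what is new is the replacement of $\Atot H^3\epsilon^{-2}$ by $\Ceps$. For example, suppose each state has one optimal action and all other gaps are at least $\Delta$. Then our runtime is
\begin{equation}\label{eq:gapexample}
\otilde\big(|\cS|H^3\epsilon^{-2}+\Atot(H^2\Delta^{-2}+H)\big),
\end{equation}
which for small $\epsilon$ saves a factor $\Atot/|\cS|$. Our logarithmic factors are larger than those of \cite{JKSW24,CLZ26}, and our space exceeds the $O(\Atot)$ of \cite{JKSW24} by one logarithm.

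\paragraph{Comparison with problem-dependent bounds.}
The closest result is \cite{ZKB19}, whose additive term we reduce by a factor $|\cS|H$. Al Marjani and Proutiere \cite{AP21} also sample unevenly; they identify an exactly optimal policy, with guarantees as $\delta\to0$. Khamaru et al.\ \cite{KXWJ21} study instance-optimal value estimation under even sampling. Theorem 4.1 of \cite{JKSW24} samples evenly and takes a bound on the variance along $\pi^\star$ as input, so in general it is not comparable with ours. We do not claim that $\Ceps$ is a lower bound for every algorithm on every instance. Proposition~\ref{prop:lower} does show that the cost $\sigma_i/\Delta_i^2$ of a noisy, clearly suboptimal pair cannot be avoided on any instance.

\subsection{Overview of approach}

\paragraph{Halving the error.}
As in \cite{SWWY18,SWWYY18,JKSW24}, we work in phases that each halve an error bound $\alpha$. As in \cite{CLZ26}, we keep an overestimate $\bu$ of $\bv^\star$ that satisfies all Bellman inequalities. Shaping the rewards by $\bu$ \cite{NHR99} and rescaling gives a problem with positive costs $c_i$ and optimal total cost between $1$ and $2$. It suffices to solve this problem to constant accuracy. The costs involve $\bp_i^\top\bu$, and estimating them is the only part of a phase that becomes expensive as $\alpha$ shrinks.

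\paragraph{Buying samples along trajectories.}
How accurately $c_i$ must be known depends on how often good policies visit $i$, which cannot be read off from the samples of $i$. We let simulated trajectories decide. They act greedily with respect to optimistic estimates, as in real-time dynamic programming \cite{BBS95} and delayed Q-learning \cite{SLWLL06}. Our rule is that a visit to a pair whose confidence interval has width $\omega$ buys $\lceil H\omega\rceil$ more samples of that pair.

As in \cite{ZKB19}, the analysis compares the algorithm with a fixed feasible allocation. Here the comparison is a rent-or-buy argument. While a pair has fewer samples than that allocation gives it, the purchases are charged to the allocation. Afterwards, its width is a small fraction of its cost plus a term that telescopes along trajectories. We show that this limits the number of trajectories to $\otilde(\Ceps/H+\Atot)$ in expectation. Each has expected length $H$.

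\paragraph{Variance reduction without truncation.}
To reach the claimed runtime, each visit must estimate the expected utility $\bp_i^\top\bx_t$ of the current iterate $\bx_t$ from $\otilde(1)$ samples. We split $\bx_t$ into increments at dyadic time scales and reuse their estimates. Such a splitting is used in \cite{CLZ26}, and it refines the recursive variance reduction of \cite{JKSW24}. Both papers update all pairs in lockstep and truncate the movement of the iterates. Our pairs are visited at unrelated rates, and our iterates move without a limit so that trajectories can react to new samples at once.

The difficulty is then that a small batch of samples misses rare, large increments. We handle it using superadditivity of $z\mapsto(z-\theta)_+$. The large parts of $N$ short increments add up to at most the large part of one long increment, so on average each is a $1/N$ fraction of it. The long increment is controlled by an entropy that telescopes along trajectories.

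\paragraph{Our method.}
A phase first runs the trajectories, which gives a better overestimate and pessimistic estimates of all costs. It then runs monotone value iteration \cite{SWWY18} on the pessimistic costs to obtain a policy. The same estimator of expected utilities serves both steps.

\subsection{Notation and paper outline}

\paragraph{General notation.}
Inequalities and scalar functions act entrywise on vectors. We write $z_+:=\max\{z,0\}$, $\rng(\bff):=\max\bff-\min\bff$, and $\Var_i(\bff):=\bp_i^\top\bff^2-(\bp_i^\top\bff)^2$. Arithmetic operations and biased coin flips take unit time, and space counts stored numbers. Throughout, $\eta:=10^{-4}$. We do not optimize constants or logarithms.

\paragraph{DMDP.}
For $\bff\in\R^\cS$, let $\bD\bff\in\R^\cA$ have entries $D_i\bff:=\bff(s(i))-\gamma\bp_i^\top\bff$. For $\bz\in\R^\cA$, let $\bG^\pi\bz:=(\bm I-\gamma\bm P^\pi)^{-1}(z_{\pi(s)})_{s\in\cS}$, where $\bm P^\pi$ has rows $\bp_{\pi(s)}^\top$. This is the expected discounted sum of $\bz$ under $\pi$. We abbreviate $\bG^\star:=\bG^{\pi^\star}$. The map $\bG^\pi$ is linear and monotone, and
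\[
\bG^\pi\one=H\one,\qquad\bG^\pi\bD\bff=\bff,\qquad\bG^\pi\br=\bv^\pi,\qquad\bDelta=\bD\bv^\star-\br\ge\zero .
\]
We use the following one-step form of the total variance argument of \cite{AMK13}.

\begin{lemma}\label{lem:var}
If $\bff\in[0,\varrho]^\cS$, then $\Var_i(\bff)\le2\varrho(D_i\bff)_+-D_i(\bff^2)+\varrho^2/(4H)$.
\end{lemma}
\begin{proof}
We have $\gamma\Var_i(\bff)\le\gamma\bp_i^\top\bff^2-(\gamma\bp_i^\top\bff)^2=(D_i\bff)\big(\bff(s(i))+\gamma\bp_i^\top\bff\big)-D_i(\bff^2)$. Add $(1-\gamma)\Var_i(\bff)\le\varrho^2/(4H)$.
\end{proof}

\paragraph{Outline.}
Section~\ref{sec:track} gives the estimator of expected utilities, and Section~\ref{sec:allocate} gives the allocation rule. Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:explicit} proves Theorem~\ref{thm:explicit} and discusses special cases.

\section{Tracking expected utilities}\label{sec:track}

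In this section we build a data structure, the \emph{tracker}, that underestimates $\bp_i^\top\bx_t$ for a growing vector $\bx_t$ under an arbitrary pattern of queries. All estimates in the paper rest on the following empirical Bernstein bound.

\begin{theorem}[{\cite[Theorems 4 and 10]{MP09}}, rescaled]\label{thm:mp}
Consider $n\ge2$ i.i.d.\ variables with mean $\mu$ and variance $\sigma$ that take values in an interval of length $\varrho$. Let $\hat\mu$ and $\hat\sigma$ be their sample mean and unbiased sample variance. For $L\ge1$, put
\[
w:=\sqrt{2\hat\sigma L/n}+7\varrho L/(3(n-1)).
\]
With probability at least $1-5e^{-L}$, both $|\hat\mu-\mu|\le w$ and $\sqrt{\hat\sigma}\le\sqrt\sigma+\varrho\sqrt{2L/(n-1)}$ hold.
\end{theorem}

We call $(\hat\mu,w)$ the \emph{interval} of the samples. It can be maintained in $O(1)$ space. Since $n-1\ge n/2$ and $2\sqrt2+14/3\le8$, the event in Theorem~\ref{thm:mp} implies
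\begin{equation}\label{eq:accurate}
|\hat\mu-\mu|\le w\le\sqrt{2\sigma L/n}+8\varrho L/n .
\end{equation}
An interval is \emph{accurate} if \eqref{eq:accurate} holds.

The tracker has an integer time limit $T\ge2$ and a confidence parameter $L\ge1$. Its user produces vectors $\zero=\bx_1\le\bx_2\le\cdots$ in $\R^\cS$, possibly depending on earlier answers. At each time $t\le T$ the user may query each pair at most once. We set $\bx_t:=\zero$ for $t\le0$, and define
\begin{gather*}
J:=\lceil\log_2(T+1)\rceil,\qquad\zeta:=2^{-J},\qquad\Theta:=\{\zeta,2\zeta,4\zeta,\dots,4\},\\
\lambda:=\eta/(2J+3)^2,\qquad N:=\lceil8J/\lambda\rceil,\qquad M:=\lceil24000NJ^4L/\lambda\rceil .
\end{gather*}
For integers $j\ge0$ and $k$, define block averages and their increments by
\[
\ba_{j,k}:=2^{-j}\sum_{t=(k-1)2^j+1}^{k2^j}\bx_t,\qquad\bff_{j,k}:=\ba_{j,k}-\ba_{j+1,\lfloor k/2\rfloor}.
\]
\emph{Window $k$ of level $j$} is the set of times $t$ with $\lfloor t/2^j\rfloor=k$. The vector $\bff_{j,k}$ is known throughout that window. Since $\ba_{0,t}=\bx_t$ and $\ba_{J,0}=\zero$,
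\begin{equation}\label{eq:split}
\bx_t=\sum_{j=0}^{J-1}\bff_{j,\lfloor t/2^j\rfloor}\qquad(1\le t\le T).
\end{equation}
Let $\bm e_k:=\ba_{j,k}-\ba_{j,k-1}\ge\zero$. Then $\bff_{j,k}$ equals $\bm e_k/2$ for even $k$, and $\bm e_k+\bm e_{k-1}/2$ for odd $k$. Hence $\bff_{j,k}\ge\zero$, and
\begin{equation}\label{eq:sumf}
\sum_{k=k'}^{k''}\bff_{j,k}\le\ba_{j,k''}-\ba_{j,k'-2}\le\bx_{k''2^j}-\bx_{(k'-3)2^j}.
\end{equation}
Algorithm~\ref{alg:query} estimates each term of \eqref{eq:split}. It recomputes an estimate whenever the number of its uses doubles.

\begin{algorithm2e}[ht]
\caption{$\Query(i)$ at time $t$}\label{alg:query}
\For{$j=0,\dots,J-1$}{
 $k=\lfloor t/2^j\rfloor$, and $q=$ number of queries to $i$ in window $k$ of level $j$, including this one\;
 \If{$q\in\{1,2,4,\dots\}$}{
  Draw $qM$ fresh states from $\bp_i$\;
  For each $\theta\in\Theta$, let $(\hat\mu_\theta,w_\theta)$ be the interval of $\min\{\bff_{j,k},\theta\}$ on these states, with $\varrho=\theta$\;
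  $\mu_{i,j}=\max_{\theta\in\Theta}(\hat\mu_\theta-w_\theta)$\;
 }
}
\Return{$\sum_{j=0}^{J-1}\mu_{i,j}$}
\end{algorithm2e}

\begin{lemma}\label{lem:implement}
The tracker needs $O(\Atot J)$ space and initialization time. Changing one entry of $\bx$ takes $O(J)$ time. A query takes $O(J^2M)$ amortized samples and time, and computes at most $J(J+3)$ intervals. Each interval is accurate with probability at least $1-5e^{-L}$, given the history before its samples are drawn.
\end{lemma}
\begin{proof}
For each state $s$, store its current value, the time of its last access, and the prefix sum $\sum_{t'\le t}\bx_{t'}(s)$ at that time. For each $j\le J$, also store the prefix sums at the two latest multiples of $2^j$. The value is constant between accesses, so this record can be brought up to date in $O(J)$ time. It determines every $\ba_{j,\lfloor t/2^j\rfloor}(s)$. For each $(i,j)$, store the current $k$, $q$ and $\mu_{i,j}$.

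A window with $n$ queries to $i$ draws at most $2nM$ samples. Each is processed in $O(J)$ time and discarded. Finally, $|\Theta|=J+3$, and $\bff_{j,k}$ is fixed before its samples are drawn, so Theorem~\ref{thm:mp} applies.
\end{proof}

We measure the error with an entropy. For $z\ge0$, let
\[
\phi(z):=(z+\zeta)\ln(1+z/\zeta)-z,\qquad\psi:=\phi/(J+2),\qquad\Ent_i(\bff):=\bp_i^\top\phi(\bff)-\phi(\bp_i^\top\bff).
\]
Then $\phi(0)=0$, $\phi'(z)=\ln(1+z/\zeta)$ and $\phi''(z)=1/(z+\zeta)$. So $\Ent_i\ge0$, and on $[0,2]$ the function $\psi$ is $1$-Lipschitz with values in $[0,2]$.

\begin{lemma}\label{lem:ent}
Let $\bff\in[0,2]^\cS$ and $\theta\ge\max\{2\bp_i^\top\bff,\zeta\}$. Then
\begin{gather}
\Var_i(\min\{\bff,\theta\})\le4\theta\Ent_i(\bff),\qquad\bp_i^\top(\bff-\theta)_+\le4\Ent_i(\bff),\label{eq:ent1}\\
\gamma\Ent_i(\bff)\le(J+2)\big(|D_i\bff|-D_i\psi(\bff)\big).\label{eq:ent2}
\end{gather}
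\end{lemma}
\begin{proof}
Let $\mu=\bp_i^\top\bff$ and $E(z)=\phi(z)-\phi(\mu)-\phi'(\mu)(z-\mu)\ge0$, so that $\Ent_i(\bff)=\bp_i^\top E(\bff)$. On $[0,\theta]$ we have $\phi''\ge1/(2\theta)$, and $E$ increases on $[\mu,\infty)$. Hence $(\min\{z,\theta\}-\mu)^2\le4\theta E(z)$ for all $z\ge0$, which gives the first bound.

For $z>\theta$, convexity gives $E(z)\ge E'(\theta)(z-\theta)$. Also $E'(\theta)\ge\ln\frac{\theta+\zeta}{\theta/2+\zeta}\ge\ln\frac43\ge\frac14$. This gives the second bound.

Finally, $\phi(\gamma\mu)\le\gamma\phi(\mu)$, so
\[
\gamma\Ent_i(\bff)\le\gamma\bp_i^\top\phi(\bff)-\phi(\gamma\mu)=\phi(\bff(s(i)))-\phi(\gamma\mu)-D_i\phi(\bff)\le(J+2)|D_i\bff|-D_i\phi(\bff).\qedhere
\]
\end{proof}

A \emph{lag} is one of the sequences $t\mapsto\ba_{j,\lfloor t/2^j\rfloor}$ for $0\le j\le J$, or $t\mapsto\bx_{t-2^j}$ for $0\le j\le J+2$. In particular $\bx_t$ itself is a lag. Every lag $\bz_t$ has three properties:
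\begin{enumerate}
\item[(L1)] It is nondecreasing in $t$.
\item[(L2)] Each $\bz_t$ is a fixed convex combination of the $\bx_{t'}$ with $t'\le t$.
\item[(L3)] For each $t'$, the weights of $\bx_{t'}$ in these combinations sum over $t$ to at most $1$.
\end{enumerate}
Let $\cF$ consist of the $J$ sequences $t\mapsto\bff_{j,\lfloor t/2^j\rfloor}$ and the $J+3$ sequences $t\mapsto\bx_t-\bx_{t-2^j}$. Each is a difference of two lags. Define the \emph{roughness}
\[
\cR_i(t):=\frac1{2J+3}\sum_{\bff\in\cF}\big(|D_i\bff_t|-D_i\psi(\bff_t)\big).
\]
For a query at time $t$, let $\err_i(t):=\gamma(\bp_i^\top\bx_t-\Query(i))$. The next lemma is the main guarantee of the tracker. It is deterministic, so it applies however the queries are chosen.

\begin{lemma}\label{lem:track}
Suppose all intervals computed up to time $t^*\le T$ are accurate. Let $I$ be the set of times $t\le t^*$ at which $i$ is queried. Then $\err_i(t)\ge0$ for all $t\in I$. If also $\bx_{t^*}\le2\cdot\one$, then
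\[
\sum_{t\in I}\err_i(t)\le1+\eta\sum_{t\in I}\cR_i(t).
\]
\end{lemma}
\begin{proof}
Accuracy gives $\mu_{i,j}\le\bp_i^\top\bff_{j,k}$, so the first claim follows from \eqref{eq:split}. For the second, fix a level $j$. Let $n_k$ be the number of times of $I$ in window $k$. We consider only windows with $n_k>0$.

\emph{Step 1: one window.} Take any $\theta_k\in\Theta$ with $\theta_k\ge2\bp_i^\top\bff_{j,k}$. The estimate used by the $q$-th query in window $k$ comes from at least $qM/2$ samples. By \eqref{eq:accurate}, \eqref{eq:ent1} and the AM--GM inequality,
\begin{align*}
\bp_i^\top\bff_{j,k}-\mu_{i,j}
&\le\bp_i^\top(\bff_{j,k}-\theta_k)_++8\sqrt{\frac{\theta_kL\Ent_i(\bff_{j,k})}{qM}}+\frac{32\theta_kL}{qM}\\
&\le\bp_i^\top(\bff_{j,k}-\theta_k)_++\lambda\Ent_i(\bff_{j,k})+\frac{48\theta_kL}{\lambda qM}.
\end{align*}
Since $n_k<2^J$, we have $\sum_{q\le n_k}1/q\le J$. So the total shortfall at level $j$ is at most
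\begin{equation}\label{eq:level}
\sum_kn_k\,\bp_i^\top(\bff_{j,k}-\theta_k)_+\;+\;\lambda\sum_{t\in I}\Ent_i(\bff_{j,\lfloor t/2^j\rfloor})\;+\;\frac{48JL}{\lambda M}\sum_k\theta_k .
\end{equation}

\emph{Step 2: choosing the thresholds.} For $0\le\ell<J$, let class $\ell$ consist of the $k$ with $2^\ell\le n_k<2^{\ell+1}$. List a class in increasing order and cut it into consecutive groups $\Gamma_1,\Gamma_2,\dots$ of size $N$, the last possibly smaller. In the last two groups (or the only group) take $\theta_k=4$. These groups contribute nothing to the first sum in \eqref{eq:level}.

For any other group $\Gamma_h$, the next group is full. Let $I_h$ be the set of times of $I$ in the windows of $\Gamma_{h+1}$, so $|I_h|\ge N2^\ell$. Put
\[
t_h^-:=(\min\Gamma_h-3)2^j,\qquad t_h^+:=\max I_h,
\]
and let $d_h$ be the least power of two with $d_h\ge t_h^+-t_h^-$. Then $d_h/2<t_h^+-t_h^-$ and $d_h\le2^{J+2}$. Set
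\[
m_h:=\bp_i^\top\big(\bx_{t_h^+}-\bx_{t_h^--d_h}\big)\in[0,2].
\]
For all $k\in\Gamma_h$, let $\theta_k$ be the least $\theta\in\Theta$ with $\theta\ge2m_h$. Thus $\theta\le4m_h+\zeta$. By \eqref{eq:sumf} and monotonicity, every $t\in I_h$ satisfies
\begin{equation}\label{eq:sandwich}
\sum_{k\in\Gamma_h}\bff_{j,k}\;\le\;\bx_t-\bx_{t-d_h}\;\le\;\bx_{t_h^+}-\bx_{t_h^--d_h}.
\end{equation}
In particular, these thresholds are allowed in Step 1.

\emph{Step 3: the large increments.} The function $z\mapsto(z-\theta)_+$ is nondecreasing and superadditive on $[0,\infty)$. So \eqref{eq:sandwich} and \eqref{eq:ent1} give, for every $t\in I_h$,
\[
\sum_{k\in\Gamma_h}n_k\,\bp_i^\top(\bff_{j,k}-\theta)_+\le2^{\ell+1}\bp_i^\top(\bx_t-\bx_{t-d_h}-\theta)_+\le2^{\ell+3}\Ent_i(\bx_t-\bx_{t-d_h}).
\]
Average this over $t\in I_h$. The sets $I_h$ are disjoint across all groups and classes of level $j$. Hence the first sum in \eqref{eq:level} is at most
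\[
\frac8N\sum_{t\in I}\sum_{j'=0}^{J+2}\Ent_i(\bx_t-\bx_{t-2^{j'}}).
\]

\emph{Step 4: the sum of the thresholds.} Fix a class. If $h'\ge h+3$, then $\min\Gamma_{h'}\ge\max\Gamma_{h+1}+4$, so $t_{h'}^->t_h^+$. Thus the spans $(t_h^-,t_h^+]$ with a given residue of $h$ modulo $3$ are disjoint.

Fix an integer $t$ and a power of two $d$. If $d_h=d$ and $t\in(t_h^--d,t_h^+]$, then the span of $h$ lies in $(t-d,t+2d)$ and has length more than $d/2$. There are at most $5$ such $h$ for each residue. As $d$ takes at most $J+3$ values, each increment $\bp_i^\top(\bx_t-\bx_{t-1})$ is counted in at most $15(J+3)$ of the $m_h$. Therefore $\sum_hm_h\le30(J+3)$.

There are $J$ classes, and at most $T\le1/\zeta$ windows in all. So
\[
\sum_k\theta_k\le JN\big(120(J+3)+8\big)+1\le500NJ^2 .
\]

\emph{Step 5: all levels.} Sum \eqref{eq:level} over the $J$ levels. We have $8J/N\le\lambda$ and $24000NJ^4L/(\lambda M)\le1$, so
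\[
\sum_{t\in I}\err_i(t)\le\gamma\Big(1+\lambda\sum_{t\in I}\sum_{\bff\in\cF}\Ent_i(\bff_t)\Big).
\]
Now apply \eqref{eq:ent2} and $\lambda(J+2)(2J+3)\le\eta$.
\end{proof}

\section{Sample allocation algorithm}\label{sec:allocate}

In this section we present the routine that decides where to sample. Its input is an \emph{$\alpha$-bracket}, meaning a pair $(\bu,\bv)$ with
\[
\bD\bu\ge\br,\qquad\bu\le\bv^\star+\alpha\one,\qquad\bv^\star-\tfrac\alpha8\one\le\bv\le\bv^\star .
\]
Applying $\bG^\star$ to the first inequality gives $\bu\ge\bv^\star$. Fix an $\alpha$-bracket with $\alpha\ge\epsilon$. Define the \emph{costs}, the \emph{optimal total cost} and the \emph{target} by
\[
\bc:=\frac{\bD\bu-\br}\alpha+\frac\one H,\qquad\bx^\star:=\one+\frac{\bu-\bv^\star}\alpha,\qquad\bg:=\frac34\one+\frac{\bu-\bv}\alpha .
\]
Of these, only $\bg$ is known to the algorithm. Let $\clip$ be the projection onto $[-2,2]$, and let $\bar\bc:=\clip(\bc)$. Since $\bc=\bD\bx^\star+\bDelta/\alpha$, the definitions give
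\begin{equation}\label{eq:basic}
\begin{gathered}
\bG^\pi\bc=\one+(\bu-\bv^\pi)/\alpha,\qquad\bG^\star\bc=\bx^\star\in[1,2]^\cS,\qquad\bx^\star-\tfrac14\one\le\bg\le\bx^\star-\tfrac18\one,\\
\one/H\le\bar\bc\le\bc,\qquad\bD\bx^\star\le\bar\bc .
\end{gathered}
\end{equation}
A \emph{cost sample} of $i$ is the number $(\bu(s(i))-r_i-\gamma\bu(s'))/\alpha+1/H$ for a fresh $s'\sim\bp_i$. Its mean is $c_i$. We write $(\hat c_i,w_i)$ for the interval of all cost samples of $i$ drawn so far, with $\varrho=\rng(\bu)/\alpha$.

\Allocate\ (Algorithm~\ref{alg:allocate}) raises an underestimate $\bx$ of $\bx^\star$ until it passes the target. It lowers each cost estimate by many times its uncertainty. Reaching the target in spite of this certifies that the uncertainty is small where it matters.

\begin{algorithm2e}[ht]
\caption{$\Allocate(\bu,\bv,\alpha,B,L)$}\label{alg:allocate}
\KwIn{An $\alpha$-bracket $(\bu,\bv)$, an integer budget $B\ge2$, and a confidence parameter $L\ge1$.}
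$\bx=\zero\in\R^\cS$, $\bm Q=\zero\in\R^\cA$, $W=0$, and draw two cost samples of every pair\;
Start a tracker with parameters $(B,L)$, where $\bx_t$ is the value of $\bx$ when step $t$ begins\;
\For{each $s_0\in\cS$}{
 \While(\tcp*[f]{one episode}){$\bx(s_0)<\bg(s_0)$}{
  $s=s_0$\;
  \While(\tcp*[f]{one step}){$s\ne\bot$}{
   Choose $i\in\cA_s$ with least $Q_i$\;
   $\ell=\clip(\hat c_i-199w_i)$, \ $\omega=\clip(\hat c_i+w_i)-\ell$, \ $Q'=\ell+\gamma\,\Query(i)$\;\label{line:width}
   \lIf{$Q'>Q_i$}{$Q_i=Q'$, \ $c_i^+=\hat c_i+w_i$, \ $\bx(s)=\min_{i'\in\cA_s}Q_{i'}$}
   Draw $\lceil H\omega\rceil$ more cost samples of $i$, and add $1+\lceil H\omega\rceil$ to $W$\;
   With probability $\gamma$ draw a fresh $s\sim\bp_i$, and otherwise set $s=\bot$\;\label{line:move}
   \lIf{$W\ge B$}{\Return{\Fail}}
  }
 }
}
\Return{$(\bx,\bc^+)$}
\end{algorithm2e}

Number the steps $t=1,2,\dots$ across all episodes. An executed step is \emph{good} if every interval computed from the start of the call until that step reaches Line~\ref{line:move} is accurate. The good steps are $1,\dots,\tau$ for some random $\tau\le B$. We first prove correctness.

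\begin{lemma}\label{lem:correct}
Before and after every good step, $\bD\bx\le\bar\bc$, $\zero\le\bx\le\bx^\star$ and $\zero\le\bm Q\le4\cdot\one$. If all intervals are accurate and \Allocate\ returns $(\bx,\bc^+)$, then
\[
\bD\bx\le\bc,\qquad\bx\ge\bx^\star-\tfrac14\one,\qquad\bc^+\ge\bc,\qquad\bG^\star\bc^+\le\bx^\star+\tfrac1{32}\one .
\]
\end{lemma}
\begin{proof}
The vectors $\bm Q$ and $\bx$ never decrease. In a good step, $\ell\le\bar c_i$, and $\Query(i)\le\bp_i^\top\bx$ by Lemma~\ref{lem:track}. So the inequalities $Q_i\le\bar c_i+\gamma\bp_i^\top\bx$, which hold initially, are preserved. Since $\bx(s(i))\le Q_i$, they imply $\bD\bx\le\bar\bc$. Applying $\bG^\star$ gives $\bx\le\bx^\star$, and then $Q_i\le4$.

On return, $\bx\ge\bg\ge\bx^\star-\frac14\one>\zero$. So every $Q_i$ has been increased, and $\bc^+$ is defined. Consider the last increase of $Q_i$. Accuracy gives $0\le c_i^+-c_i\le2w_i$ at that time. Also $\ell>-2$, because $Q'>0$ and $\Query(i)\le2$. Hence
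\[
\ell\le\hat c_i-199w_i\le c_i-198w_i\le c_i-64(c_i^+-c_i).
\]
The final $\bx$ therefore satisfies $\bD\bx\le\bc-64(\bc^+-\bc)$. Applying $\bG^\star$ gives $64\,\bG^\star(\bc^+-\bc)\le\bx^\star-\bx\le2\cdot\one$.
\end{proof}

To bound the work, fix any $\epsilon$-tolerance $\bb$. It appears only in the analysis. Define the comparison allocation
\[
n_i^{\bb}:=10^{14}L\big(\sigma_i/b_i^2+R/b_i+H\big).
\]
Once a pair has this many samples, its width is small up to a term that will telescope.

\begin{lemma}\label{lem:width}
There is a fixed $\bh\in[0,6]^\cS$ with $8\bar\bc-\bD\bh\ge\zero$ and the following property. If $(\hat c_i,w_i)$ is accurate and comes from at least $n_i^{\bb}$ samples, then Line~\ref{line:width} gives $\omega\le\eta(8\bar c_i-D_i\bh)$.
\end{lemma}
\begin{proof}
Write the optimal value for the rewards $\br+\bb$ as $\bv^\star+\bz$. Then $\zero\le\bz\le\epsilon\one\le\alpha\one$. Its Bellman inequalities read $\bb\le\bDelta+\bD\bz$, that is, $\bb/\alpha\le\bc-\bD\bx^\star+\bD\bz/\alpha$. Lemma~\ref{lem:var} and \eqref{eq:basic} give $\Var_i(\bx^\star)\le5\bar c_i-D_i((\bx^\star)^2)$. Put $\bh:=\bx^\star+(\bx^\star)^2-\bz/\alpha\in[0,6]^\cS$. Then
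\[
0<\beta_i:=\frac{b_i}\alpha+\Var_i(\bx^\star)+\frac1H\le c_i+6\bar c_i-D_i\bh .
\]
Since $\bu/\alpha=\bv^\star/\alpha+\bx^\star-\one$, a cost sample has standard deviation at most $\sqrt{\sigma_i}/\alpha+\sqrt{\Var_i(\bx^\star)}$. Likewise $\varrho\le R/\alpha+1$. With at least $n_i^{\bb}$ samples, \eqref{eq:accurate} yields
\[
w_i\le\sqrt2\cdot10^{-7}\Big(\frac{b_i}\alpha+\sqrt{\frac{\Var_i(\bx^\star)}H}\Big)+8\cdot10^{-14}\Big(\frac{b_i}\alpha+\frac1H\Big)\le\frac{\eta\beta_i}{200}.
\]
If $c_i\le3$, then $c_i\le2\bar c_i$. So $0<\beta_i\le8\bar c_i-D_i\bh$, and $\omega\le200w_i\le\eta\beta_i$.

If $c_i>3$, then $|D_i\bh|\le6$ gives $8\bar c_i-D_i\bh\ge10$ and $\beta_i\le c_i+18\le7c_i$. So $\hat c_i-199w_i\ge(1-7\eta)c_i\ge2$. Both clipped values then equal $2$, and $\omega=0$.
\end{proof}

Let $s_t$, $i_t$ and $\omega_t$ be the state, pair and width of step $t$. For a random sequence $\xi_t$, write $\Sum[\xi_t]:=\E\sum_{t\le\tau}\xi_t$. Let $\Sum_0[\xi_t]$ be the same expectation with the sum restricted to first steps of episodes.

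\begin{lemma}\label{lem:telescope}
For $t\le\tau$, let $\bff_t\in[0,\varrho]^\cS$ be determined before Line~\ref{line:move} of step $t$. Suppose that always $\sum_{t=2}^\tau\|\bff_t-\bff_{t-1}\|_\infty\le V$. Then
\[
\big|\Sum[D_{i_t}\bff_t]-\Sum_0[\bff_t(s_t)]\big|\le V+\varrho,\qquad\text{and in particular}\qquad\Sum[-D_{i_t}\bff_t]\le V+\varrho .
\]
\end{lemma}
\begin{proof}
Let $s_t'$ be the outcome of Line~\ref{line:move}, and set $\bff_t(\bot):=0$. The event $t\le\tau$ is determined before this line, and the conditional mean of $\bff_t(s_t')$ is $\gamma\bp_{i_t}^\top\bff_t$. As $\tau\le B$, we get $\Sum[D_{i_t}\bff_t]=\Sum[\bff_t(s_t)-\bff_t(s'_t)]$.

For $t\ge2$, we have $s'_{t-1}=\bot$ if $t$ begins an episode, and $s'_{t-1}=s_t$ otherwise. So when $\tau\ge1$,
\[
\sum_{t\le\tau}\big(\bff_t(s_t)-\bff_t(s'_t)\big)=\sum_{t\le\tau\text{ first}}\bff_t(s_t)+\sum_{t\le\tau\text{ not first}}(\bff_t-\bff_{t-1})(s_t)-\bff_\tau(s'_\tau).
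\]
The last two terms have total magnitude at most $V+\varrho$.
\end{proof}

We can now compare the work of \Allocate\ with the best allocation.

\begin{lemma}\label{lem:work}
There is an absolute constant $\kappa$ such that the probability that all intervals are accurate and \Allocate\ returns \Fail\ is at most $\kappa L(\Ceps+\Atot H)/B$.
\end{lemma}
\begin{proof}
Let $Z:=\Sum[\bar c_{i_t}]\le2B$ and $n^{\bb}:=\sum_in_i^{\bb}$. All constants hidden in $O(\cdot)$ below are absolute. By Lemma~\ref{lem:correct} and (L1)--(L2), every lag $\bz_t$ is nondecreasing, lies in $[0,2]^\cS$, and satisfies $\bD\bz_t\le\bar\bc$ for $t\le\tau$. So Lemma~\ref{lem:telescope} applies to a lag with $V=2|\cS|$. It also applies to $\psi(\bff_t)$, for $\bff\in\cF$, with $V=4|\cS|$.

\emph{Progress.} Before a good step, $Q_{i_t}=\bx_t(s_t)$. After it, $Q_{i_t}\ge Q'\ge\bar c_{i_t}-\omega_t+\gamma\bp_{i_t}^\top\bx_t-\err_{i_t}(t)$. The entries of $\bm Q$ increase by at most $4\Atot$ in total. Hence
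\begin{equation}\label{eq:progress}
Z\le\Sum[D_{i_t}\bx_t]+\Sum[\err_{i_t}(t)]+\Sum[\omega_t]+4\Atot .
\end{equation}
We bound the three sums in turn.

\emph{The values.} An episode starts only where $\bx<\bg\le\frac{15}{16}\bx^\star$. Apply Lemma~\ref{lem:telescope} first to $\bx_t$ and then to $\bx^\star$, and use $\bD\bx^\star\le\bar\bc$:
\[
\Sum[D_{i_t}\bx_t]\le\tfrac{15}{16}\Sum_0[\bx^\star(s_t)]+O(\Atot)\le\tfrac{15}{16}Z+O(\Atot).
\]

\emph{The tracking errors.} A lag satisfies $|\bD\bz_t|=2(\bD\bz_t)_+-\bD\bz_t\le2\bar\bc-\bD\bz_t$. So $\Sum[|D_{i_t}\bz_t|]\le2Z+O(\Atot)$. Each $\bff\in\cF$ is a difference of two lags, and $\Sum[-D_{i_t}\psi(\bff_t)]\le O(\Atot)$. Thus $\Sum[\cR_{i_t}(t)]\le4Z+O(\Atot)$. Apply Lemma~\ref{lem:track} with $t^*=\tau$ to every pair, sum, and take expectations:
\[
\Sum[\err_{i_t}(t)]\le4\eta Z+O(\Atot).
\]

\emph{The widths.} Consider the steps that choose $i$ while it has fewer than $n_i^{\bb}$ cost samples. All but the last of them together buy fewer than $n_i^{\bb}$ samples, so their widths sum to at most $n_i^{\bb}/H$. The last has width at most $4$. Every other good step obeys the bound of Lemma~\ref{lem:width}. That bound is nonnegative, so we may sum it over all good steps. Lemma~\ref{lem:telescope} for the constant sequence $\bh$ gives
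\[
\Sum[\omega_t]\le n^{\bb}/H+8\eta Z+O(\Atot).
\]

Substituting in \eqref{eq:progress} gives $(\frac1{16}-12\eta)Z\le n^{\bb}/H+O(\Atot)$. Since $n^{\bb}\ge\Atot H$, both $Z$ and $\Sum[\omega_t]$ are $O(n^{\bb}/H)$. Using $\bar c_i\ge1/H$, we obtain
\[
\Sum\big[1+\lceil H\omega_t\rceil\big]\le2HZ+H\,\Sum[\omega_t]=O(n^{\bb}).
\]
The left side does not depend on $\bb$, so it is at most $\kappa L(\Ceps+\Atot H)$. If all intervals are accurate and the call fails, then $\sum_{t\le\tau}(1+\lceil H\omega_t\rceil)\ge B$. Markov's inequality finishes the proof.
\end{proof}

\section{Sample setting algorithm}\label{sec:main}

It remains to turn the pessimistic costs $\bc^+$ into a policy and to chain the phases. \Extract\ (Algorithm~\ref{alg:extract}) runs $O(H)$ rounds of monotone value iteration. It queries the tracker once per pair in each round.

\begin{algorithm2e}[ht]
\caption{$\Extract(\bc^+,L)$}\label{alg:extract}
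$T=\lceil200H\rceil$, $\by_1=3\cdot\one$, and $\pi$ is arbitrary\;
Start a new tracker with parameters $(T,L)$ for the sequence $\bx_t:=3\cdot\one-\by_t$\;
\For{$t=1,\dots,T$}{
 $Q_i=c_i^++\gamma(3-\Query(i))$ for every $i\in\cA$, and $\by_{t+1}=\by_t$\;
 \For{each $s\in\cS$}{
  Choose $i\in\cA_s$ with least $Q_i$\;
  \lIf{$Q_i<\by_t(s)$}{$\by_{t+1}(s)=Q_i$ and $\pi(s)=i$}
 }
}
\Return{$(\by_{T+1},\pi)$}
\end{algorithm2e}

\begin{lemma}\label{lem:extract}
Suppose that $\bc^+\ge\bc$ and $\bG^\star\bc^+\le\bx^\star+\frac1{32}\one$. If all intervals in \Extract\ are accurate, then its output $(\by,\pi)$ satisfies $\bG^\pi\bc\le\by\le\bx^\star+\frac1{16}\one$.
\end{lemma}
\begin{proof}
In round $t$,
\begin{equation}\label{eq:Q}
Q_i=c_i^++\gamma\bp_i^\top\by_t+\err_i(t)\ge c_i+\gamma\bp_i^\top\by_t .
\end{equation}
Since $\bD\bx^\star\le\bc$, induction gives $\by_t\ge\bx^\star\ge\one$. So the tracked vectors lie in $[0,2]^\cS$, and all of Lemma~\ref{lem:track} applies.

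Fix a state $s_0$, and write $\langle\bz\rangle:=(\bG^\star\bz)(s_0)$ for $\bz\in\R^\cA$. Put $\by_t:=3\cdot\one$ for $t\le0$, and define
\[
\brho_t:=\bD\by_t-\bc^+,\qquad\Xi:=\sum_{t=1}^T\langle(\brho_t)_+\rangle .
\]
From $\by_{t+1}(s(i))\le Q_i$ and \eqref{eq:Q} we get $(\brho_t(i))_+\le(\by_t-\by_{t+1})(s(i))+\err_i(t)$. Sum over $t$, use Lemma~\ref{lem:track}, and apply $\langle\cdot\rangle$. With $\cR(t):=(\cR_i(t))_{i\in\cA}$, this gives
\begin{equation}\label{eq:Xi}
\Xi\le3H+\eta\sum_{t=1}^T\langle\cR(t)\rangle .
\end{equation}

Next we bound the roughness in terms of $\Xi$. We have $\langle\brho_t\rangle=\by_t(s_0)-\langle\bc^+\rangle\ge-1$, so $\langle|\brho_t|\rangle\le2\langle(\brho_t)_+\rangle+1$. For $t\le0$ we have $\brho_t\le(3/H)\one$, so $\langle|\brho_t|\rangle\le7$. For a lag $\bz_t$, let $\brho_t^{\bz}:=\bD(3\cdot\one-\bz_t)-\bc^+$. This is a convex combination of the $\brho_{t'}$ with the weights in (L2). Use (L3) for the terms with $t'\ge1$, and the bound $7$ for the others:
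\[
\sum_{t=1}^T\langle|\brho_t^{\bz}|\rangle\le(2\Xi+T)+7T .
\]
If $\bff\in\cF$ is the difference $\bz-\bz'$ of two lags, then $\bD\bff_t=\brho_t^{\bz'}-\brho_t^{\bz}$. Moreover $\langle\bD\psi(\bff_t)\rangle=\psi(\bff_t(s_0))\ge0$. Therefore $\sum_t\langle\cR(t)\rangle\le4\Xi+16T$.

Now \eqref{eq:Xi} gives $\Xi\le(3H+16\eta T)/(1-4\eta)\le T/32$. The $\by_t$ are nonincreasing, so
\[
\by(s_0)\le\frac1T\sum_{t=1}^T\by_t(s_0)\le\langle\bc^+\rangle+\frac\Xi T\le\bx^\star(s_0)+\frac1{16}.
\]
This holds for every $s_0$, and the right side is less than $3$. So every state was updated at least once. By \eqref{eq:Q} at the last update of $s$, and by monotonicity, $D_{\pi(s)}\by\ge c_{\pi(s)}$. Hence $\by=\bG^\pi\bD\by\ge\bG^\pi\bc$.
\end{proof}

The two routines together halve the error.

\begin{lemma}\label{lem:halve}
Let $(\bu,\bv)$ be an $\alpha$-bracket. Let $\bx$ and $(\by,\pi)$ satisfy the conclusions of Lemmas~\ref{lem:correct} and~\ref{lem:extract}. Then $\bu':=\bu-\alpha(\bx-\one)$ and $\bv':=\bu-\alpha(\by-\one)$ form an $(\alpha/2)$-bracket, and $\bv^\star-\frac\alpha{16}\one\le\bv'\le\bv^\pi$.
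\end{lemma}
\begin{proof}
We have $\bD\bu'\ge\bD\bu-\alpha(\bc-\one/H)=\br$ and $\bu'-\bv^\star=\alpha(\bx^\star-\bx)\le\frac\alpha4\one$. Also $\bv^\star-\bv'=\alpha(\by-\bx^\star)\le\frac\alpha{16}\one$. Finally, $\bv'\le\bu-\alpha(\bG^\pi\bc-\one)=\bv^\pi\le\bv^\star$ by \eqref{eq:basic}.
\end{proof}

Algorithm~\ref{alg:main} repeats this step. Since $\Ceps$ is unknown, it finds a sufficient budget by doubling.

\begin{algorithm2e}[ht]
\caption{$\Main(\epsilon,\delta)$}\label{alg:main}
$K=\lceil\log_2(H/\epsilon)\rceil$, \ $\nu=\lceil\log_2(3K/\delta)\rceil$, \ $B_0=\lceil1024\Atot H\rceil$, \ $L(B):=\ln(30K\nu B^3/\delta)$\;
$\bu=H\one$, \ $\bv=\zero$, \ $\alpha=8H$\;
\For{each of $K$ phases}{
 For $B=B_0,2B_0,4B_0,\dots$, call $\Allocate(\bu,\bv,\alpha,B,L(B))$ up to $\nu$ times with fresh samples, and stop at the first call that returns a pair $(\bx,\bc^+)$\;
 $(\by,\pi)=\Extract(\bc^+,L(B_0))$\;
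 $(\bu,\bv,\alpha)=\big(\bu-\alpha(\bx-\one),\ \bu-\alpha(\by-\one),\ \alpha/2\big)$\;
}
\Return{$(\bv,\pi)$}
\end{algorithm2e}

\mainthm*
\begin{proof}
\emph{Accuracy of the intervals.} Consider a call to \Allocate\ with budget $B\ge B_0$. Its tracker computes at most $BJ(J+3)\le B^2$ intervals. Each pair receives at most $2+B+\lceil4H\rceil\le2B$ cost samples. Regard these as a prefix of an i.i.d.\ sequence fixed in advance. There are at most $2B\Atot\le B^2$ choices of a pair and a prefix length. By a union bound, the call computes an inaccurate interval with probability at most $10B^2e^{-L(B)}=\delta/(3K\nu B)$. The sum over all phases, budgets and repetitions is at most $\delta/3$.

A call to \Extract\ makes at most $B_0$ queries and computes at most $B_0^2$ intervals. These calls contribute at most another $\delta/3$.

\emph{Correctness.} The initial pair is an $8H$-bracket. Phase $k\le K$ uses $\alpha=16H/2^k\ge\epsilon$. As long as all intervals are accurate, Lemmas~\ref{lem:correct}, \ref{lem:extract} and~\ref{lem:halve} show that every phase starts from an $\alpha$-bracket. The output then satisfies $\bv^\star-2^{-K}H\one\le\bv\le\bv^\pi\le\bv^\star$, and $2^{-K}H\le\epsilon$.

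\emph{Resources.} Let $B^*$ be the first budget in the doubling sequence with $B^*\ge2\kappa L(B^*)(\Ceps+\Atot H)$. Theorem~\ref{thm:explicit}, which is proved independently below, bounds $\Ceps$ by a polynomial in $\Atot$, $H$ and $1/\epsilon$. So $B^*=\otilde(\Ceps+\Atot H)$ and $\log B^*=\otilde(1)$.

Suppose a phase starts from an $\alpha$-bracket. By Lemma~\ref{lem:work}, the probability that it makes $\nu$ calls with budget $B^*$ that are all accurate and all fail is at most $2^{-\nu}\le\delta/(3K)$. Thus, with probability at least $1-\delta$, all intervals are accurate and no budget exceeds $B^*$.

Keep the values $Q_i$, $i\in\cA_s$, in a heap for each state $s$. By Lemma~\ref{lem:implement}, a call to \Allocate\ with $B\le B^*$ then takes $\otilde(B)$ samples and time. A call to \Extract\ takes $\otilde(\Atot H)$. The total is $\otilde(K\nu B^*)=\otilde(\Ceps+\Atot H)$. Apart from one tracker, the algorithm stores $O(1)$ numbers per pair, so its space is $O(\Atot\log B^*)$.
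\end{proof}

\section{Explicit problem-dependent bounds}\label{sec:explicit}

In this section we bound $\Ceps$ by exhibiting tolerances. Since $\bG^\pi(\br+\bb)=\bv^\star+\bG^\pi(\bb-\bDelta)$, a positive vector $\bb$ is an $\epsilon$-tolerance exactly when $\bG^\pi(\bb-\bDelta)\le\epsilon\one$ for every policy $\pi$.

\explicitthm*
\begin{proof}
If $R=0$, every $\sigma_i$ is zero, and the tolerance $(\epsilon/H)\one$ gives $\Ceps=0$. Otherwise let $\bff=\bv^\star-(\min\bv^\star)\one\in[0,R]^\cS$. Then $D_i\bff\le r_i+\Delta_i\le1+\Delta_i$. Lemma~\ref{lem:var} and $R\le H$ give $\sigma_i\le3R+2R\Delta_i-D_i(\bff^2)$. Hence $\bG^\pi\bm\sigma\le3RH\one+2R\,\bG^\pi\bDelta$ for every $\pi$. Take
\[
b_i:=\frac{\bar\Delta_i}2+\frac{\epsilon\sigma_i}{6RH}.
\]
Then $\bG^\pi(\bb-\bDelta)\le\epsilon\one+(\frac\epsilon{3H}-\frac12)\bG^\pi\bDelta\le\epsilon\one$, so $\bb$ is an $\epsilon$-tolerance. It satisfies $b_i\ge\bar\Delta_i/2$, and
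\[
b_i^2\ge4\cdot\frac\epsilon{2H}\cdot\frac{\epsilon\sigma_i}{6RH}=\frac{\epsilon^2\sigma_i}{3RH^2}.
\]
This proves the first inequality. The others follow from $R/\bar\Delta_i\le RH/\epsilon\le RH^2/\epsilon^2$ and $R\le H$.
\end{proof}

We note three consequences. In none of them does the algorithm need to know that the structure is present.

\paragraph{Separated actions.}
A pair with $\Delta_i\ge\Delta>0$ contributes $O(H^2\Delta^{-2})$ to the sum in Theorem~\ref{thm:explicit}, because $\sigma_i\le H^2$ and $\Delta_i\le H$. Every other pair contributes at most $5H^3\epsilon^{-2}$. This gives \eqref{eq:gapexample}.

\paragraph{Small range.}
Since $\sigma_i\le R^2/4$, the runtime is $\otilde(\Atot[\min\{R,R^2\}H^2\epsilon^{-2}+H])$. The corresponding bound in \cite[Section 4]{JKSW24} is $\otilde(\Atot[R^2H^2\epsilon^{-2}+H^2])$, with a variance bound supplied as input. Linear dependence on the range also appears in \cite{ZC26,CLZ26}.

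\paragraph{Seldom visited pairs.}
Suppose no policy spends more than $k>0$ expected discounted steps in a set $\mathcal Z\subseteq\cA$, from any starting state. If $\bb$ is an $\epsilon$-tolerance, then so is $\frac12\bb+\frac\epsilon{2k}\one_{\mathcal Z}$. Each pair in $\mathcal Z$ then costs only $O(k^2\sigma_i\epsilon^{-2}+kR\epsilon^{-1})$, even if it is optimal. The cost of every other pair grows by a factor of at most $4$. Bounds stated only in terms of gaps and variances do not capture this saving.

Finally, a standard change of measure shows that the variance term for separated actions is necessary on every instance.

\begin{proposition}\label{prop:lower}
Suppose that on every DMDP an algorithm halts almost surely and returns $\epsilon$-optimal values with probability at least $3/4$. Then on every DMDP, its expected number of queries to a pair $i$ is at least $\sigma_i/(2\xi^2)-R/\xi$, where $\xi:=(\Delta_i+3\epsilon)/\gamma$.
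\end{proposition}
\begin{proof}
The bound is trivial unless $\sigma_i>2R\xi$. In that case let $\bz:=\xi(\bv^\star-(\bp_i^\top\bv^\star)\one)/\sigma_i$, so that $\|\bz\|_\infty\le1/2$ and $\bp_i^\top\bz=0$. Replace $\bp_i$ by the distribution $\bp_i'(s):=\bp_i(s)(1+\bz(s))$. This raises the expectation of $\bv^\star$ by $\xi$. One Bellman update of $\bv^\star$ in the new DMDP therefore lowers no entry, and raises the entry at $s(i)$ by $3\epsilon$. By monotonicity of Bellman updates, the optimal value of $s(i)$ rises by at least $3\epsilon$.

The event that the output at $s(i)$ is within $\epsilon$ of $\bv^\star(s(i))$ thus has probability at least $3/4$ in the original DMDP, and at most $1/4$ in the new one. Let $n$ be the expected number of queries to $i$ in the original. The chain rule and data processing for relative entropy (see \cite[Lemma 1]{KCG16}) give
\[
n\,\mathrm{KL}(\bp_i\|\bp_i')\ge\mathrm{KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac14)\big)\ge\tfrac12 .
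\]
Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, we have $\mathrm{KL}(\bp_i\|\bp_i')\le\xi^2/\sigma_i$. Hence $n\ge\sigma_i/(2\xi^2)$.
\end{proof}

For $\gamma\ge1/2$, a pair with $\Delta_i\ge\epsilon$ and $\sigma_i\ge32R\Delta_i$ must therefore be sampled $\Omega(\sigma_i/\Delta_i^2)$ times. This matches its term in Theorem~\ref{thm:explicit} up to a constant.

\section{Conclusion}

We showed that a DMDP can be solved in $\otilde(\Atot)$ space and in the time of its best Bernstein allocation of samples, up to logarithms and an additive $\Atot H$. The two ingredients are a rule that buys samples in proportion to the uncertainty met along optimistic trajectories, and a variance reduction scheme that needs neither truncation nor synchronous updates.

Three questions remain. The first is whether the additive $\Atot H$ can be lowered on instances where $\Ceps$ is smaller still. The second concerns the benchmark: $\Ceps$ adds the errors of different pairs without cancellation, and it would be interesting to exploit their independence within the same time and space. The third is practical. Our constants and logarithmic factors are large, and a leaner version of the tracker would be needed for an implementation.

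\end{document}
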